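# The Price of Considerateness in Online Ranker Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Online comparisons of rankers should leave the search experience intact, reach correct conclusions, and need few impressions. Oosterhuis and de Rijke studied these goals as *considerateness*, *fidelity* and *sensitivity*. We determine how far they are compatible when users read from top to bottom but follow no particular click model.

First, no considerate method can both have fidelity for all pairs of rankers and order the rankers transitively, even with unlimited data. Second, pairwise comparison remains possible: we give a considerate method whose expected outcome, for every such user, is a difference in discounted cumulative gain. Third, we find the cost of considerateness. If lists have length $k$ and a document may be promoted by $s$ ranks, the worst-case number of impressions needed to recognize an unambiguous winner scales as $(s+2)^{\Theta(k/(s+2))}$. Our method attains this rate, and no method improves on it, including A/B tests and adaptive experiments. The cost is exponential in $k$ without promotions, and polynomial only if documents may be promoted by a constant fraction of the list.

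## 1 Introduction

A change to a search engine is usually tested on its users before it is adopted. Interleaved and multileaved comparisons do so by merging the results of competing rankers and interpreting the clicks. Much of their appeal is that randomization, rather than a fitted user model, is meant to remove the biases in those clicks.

Oosterhuis and de Rijke [1] proposed two requirements for such methods. A *considerate* method never displays a document above the best rank that any ranker gives it. A method with *fidelity* prefers an unambiguous winner in expectation. They designed Pairwise Preference Multileaving (PPM) to meet both, measured its *sensitivity* in simulation, and asked how much further sensitivity can be raised without losing the guarantees.

Answering this calls for a limit that holds for all methods. It also calls for users whose attention depends on what they have already seen, since a merged list changes exactly that. We study both, and relax considerateness by a slack of $s$ ranks so that its cost can be measured. Our research questions are:

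- **RQ1** Can a considerate method order a set of rankers consistently with all unambiguous preferences?
- **RQ2** Can it decide each pair of rankers correctly without a click model?
- **RQ3** How many impressions does this take, and how does the number depend on the slack?

Our contributions are:

1. An impossibility theorem that answers RQ1 negatively for every slack below $k-1$ (Theorem 1).
2. A considerate method with fidelity for all pairs of rankers and all top-down users (Theorem 2).
3. Our main result: upper and lower bounds on the number of impressions that match up to a constant factor in the exponent (Theorem 3).

## 2 Related Work

Interleaving goes back to Joachims [2], with later team-draft [3] and optimized [4] variants. Hofmann et al. [5] introduced fidelity. The multileaved methods that preceded PPM are Team-Draft and Optimized Multileaving (TDM, OM) [6], Probabilistic Multileaving (PM) [7], and Sample-Only Scored Multileaving (SOSM) [8].

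Later guarantees rely on particular user models. Oosterhuis and de Rijke [9] show that common interleaving methods can disagree with click-through rate under position bias, and give an estimator that is unbiased when that bias is known. Iizuka et al. [10] let examination depend on relevance and compare interleaving with A/B testing, for rankings that share no documents. Simionato et al. [11] correct for a known or estimated trust bias. They also show that a direct extension of their method to multileaving loses fidelity. Cheng et al. [12] find optimal sign-preserving designs for unordered assortments under two choice models.

Limits of a different kind appear in [13], which characterizes the click behavior for which a class of counterfactual estimators can be unbiased. BubbleRank [14] restricts displacement while learning to re-rank a single list. The closest precursor of our method is FairPairs [15], which compares two documents by randomizing their presentation in a common context. Its experiments also suggest that a poor result makes users stop reading, an instance of the dependence that we allow.

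To our knowledge, this literature contains no lower bound that isolates the cost of considerateness, and no method with the guarantee of Theorem 2 for overlapping rankings.

## 3 A Framework for Assessing Comparison Methods

For a given query, each ranker in a set $\mathcal R$ orders a finite document set $D$. We write $A_t$ for the document that ranker $A$ puts at rank $t$. At each impression a user is drawn independently from a *population*. The method sees the query and the rankings, displays a list $\mathbf m=(m_1,\dots,m_k)$ of distinct documents, and observes clicks $c_1,\dots,c_k\in\{0,1\}$. It observes nothing else about the user.

### 3.1 Considerateness

Let $\Omega_t$ be the set of documents that some ranker places in its top $t$. For $0\le s\le k-1$, a list is **$s$-considerate** if
$$m_i\in\Omega_{i+s}\quad\text{for all } i .$$
A method is $s$-considerate if it displays only such lists. The case $s=0$ is the requirement of [1].

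### 3.2 Fidelity

**Top-down users.** A user has a query and a relevance function $x:D\to[0,1]$. We assume that
$$P(c_i=1\mid\mathbf m)=\beta(\mathbf m_{<i})+g(\mathbf m_{<i})\,x(m_i),\tag{1}$$
where the *attention* $g\ge0$ does not increase when a document is appended to its argument. The functions $x$, $\beta$ and $g$ are unknown and may differ between users. We write $g_{\min}$ for the smallest value of $g$ on sequences of fewer than $k$ documents.

With $x$ as attractiveness, (1) covers the position-based model with non-increasing examination, and the cascade, dependent click and dynamic Bayesian network models [16]. It covers the simulated users of [1], and affine trust bias [17] with non-increasing nonnegative slopes.

**Cascade users.** Our negative results use a special case. Let $x$ be binary, and let $\gamma$ be a $[0,1]$-valued function that does not increase when a document is appended. The *cascade user* $(x,\gamma)$ reads down the list. Each document read ends the session with probability $1/k$, with a click if it is relevant and without one otherwise. Independently, the user may abandon the list, and $\gamma(\mathbf m_{<i})$ is the probability of not having done so before rank $i$. There is at most one click, and
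$$P(c_i=1\mid \mathbf m)=\pi_i\,\gamma(\mathbf m_{<i})\,x(m_i),\qquad \pi_i=\tfrac1k\left(1-\tfrac1k\right)^{i-1}\in\left[\tfrac1{ek},\tfrac1k\right].\tag{2}$$
For a population of cascade users, these $k$ click probabilities therefore determine the whole click distribution.

**Domination.** The advantage of $A$ over $B$ at cutoff $t$ is
$$\Delta_t(x)=\sum_{i\le t}\big(x(A_i)-x(B_i)\big).$$
We say that $A$ *dominates* $B$ if $\Delta_t(x)\ge0$ for every user and every $t\le k$. The *margin* is then
$$\mathbb E\Big[g_{\min}\sum_{t\le k}\Delta_t(x)\Big].$$
Two rankers are *tied* if each dominates the other. A dominating ranker is at least as good for every user under discounted cumulative gain (DCG) at depth $k$, for any nonnegative non-increasing discount.

Consider a method that adds up an outcome $P_{AB}=-P_{BA}$ over impressions. It has **fidelity** if, for all populations of top-down users and all $A,B\in\mathcal R$:

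1. if $A$ dominates $B$, then $\mathbb E[P_{AB}]\ge0$;
2. if the margin is also positive, then $\mathbb E[P_{AB}]>0$.

Requirement 1 forces $\mathbb E[P_{AB}]=0$ for tied rankers. This includes clicks that ignore relevance, for which we may take $x\equiv0$.

This definition differs from that of [1]. There, a winner must rank every relevant document at least as high as all other rankers do, which is a special case of domination. We ask for correctness on every pair, and we let attention depend on the documents above. In return we assume that attention does not grow down the list.

### 3.3 Sensitivity

For two rankers, let $T^*(k,s,\mu,\delta)$ be the least $T$ for which some $s$-considerate method has the following property. Whenever one ranker dominates the other with margin at least $\mu$, the method names that ranker after $T$ impressions with probability at least $1-\delta$. Here a method may choose its lists adaptively and use any decision rule.

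## 4 An Assessment of Methods That Order Rankers

A method is *score-based* if it gives each ranker a score at each impression and sets $P_{AB}=S_A-S_B$. PPM is score-based. So are OM with summed credits and A/B/n testing with the mean of any click metric. Such methods order the rankers transitively, and we show that this alone is an obstacle.

Call a relation $\succeq$ on $\mathcal R$ *faithful* to a population if $A\succeq B$ whenever $A$ dominates $B$, and $B\not\succeq A$ whenever the margin is also positive.

**Theorem 1.** *Let $0\le s\le k-2$. There are $2s+4$ rankers and $s+3$ populations of cascade users such that the populations have the same click distribution on every $s$-considerate list, but no transitive relation is faithful to all of them.*

*Proof.* Put $q=s+2$. There is one query, with documents $d_1,\dots,d_{q+1}$ and $k-q$ fillers that are relevant to nobody. For $j\le q$, let $\sigma_j$ be the sequence $d_1,\dots,d_q$ with $d_j$ deleted. The rankers are
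$$A^j=(\sigma_j,\;d_j,\;\text{fillers},\;d_{q+1}),\qquad B^j=(\sigma_j,\;d_{q+1},\;\text{fillers},\;d_j).$$
Every $s$-considerate list starts with one of $d_1,\dots,d_q$.

Let $U(X,l)$ be the cascade user whose relevant set is $X$ and who abandons the list after reading any of $d_1,\dots,d_l$. Each population is uniform over $q$ users:

- $\mathcal P_0$ consists of $U(\{d_l\},l-1)$ for $l=1,\dots,q$.
- For $1\le j<q$, $\mathcal P_j$ replaces users $j$ and $j+1$ of $\mathcal P_0$ by $U(\{d_j,d_{j+1}\},j)$ and $U(\emptyset,0)$.
- $\mathcal P_q$ replaces user $q$ of $\mathcal P_0$ by $U(\{d_q,d_{q+1}\},q)$.

No document appears above itself. So in every population, a document $d_l$ with $l\le q$ at rank $i$ is clicked with probability $\pi_i/q$ if none of $d_1,\dots,d_{l-1}$ is above it, and is never clicked otherwise. Document $d_{q+1}$ is never clicked, because the only user who wants it leaves after rank 1. The click distributions therefore coincide.

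For $1\le j\le q$, every user of $\mathcal P_j$ has $x(d_j)=x(d_{j+1})$. For $j<q$, exchanging these two documents turns $A^j$ into $A^{j+1}$ and $B^j$ into $B^{j+1}$. For $j=q$ it turns $A^q$ into $B^q$. These pairs are thus tied in $\mathcal P_j$. A relation faithful to $\mathcal P_1,\dots,\mathcal P_q$ must satisfy
$$B^1\succeq B^2\succeq\dots\succeq B^q\succeq A^q\succeq\dots\succeq A^1.\tag{3}$$
In $\mathcal P_0$, nobody wants $d_{q+1}$, and the user who wants $d_1$ never abandons. Hence $A^1$ dominates $B^1$ with positive margin. Faithfulness requires $B^1\not\succeq A^1$, which contradicts transitivity. ∎

Thus any $s$-considerate method that returns a transitive relation fails on one of the populations with probability at least $1/(s+3)$, however many impressions it uses. For $s=0$ this already happens with four rankers, three documents and lists of length two.

**Corollary 1.** *An $s$-considerate score-based method with fidelity exists if and only if $s=k-1$. For $s\le k-2$, every $s$-considerate score-based method sometimes fails to prefer a ranker that dominates with positive margin.*

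*Proof.* Let $s\le k-2$. The expected scores are the same in all populations of Theorem 1. If they satisfy (3), then $A^1$ is not preferred to $B^1$ in $\mathcal P_0$. Otherwise $\mathbb E[P_{AB}]<0$ for a pair that is tied in some $\mathcal P_j$. Add to $\mathcal P_j$ a small fraction of cascade users with $\gamma\equiv1$ whose only relevant document is $A_t$, where $t$ is the first rank with $A_t\neq B_t$. Now $A$ dominates $B$ with positive margin, and by linearity the expected outcome is still negative.

For $s=k-1$, show a uniformly random document of $\Omega_k$ first and complete the list from any ranking. Set $S_A=(k+1-t)c_1$ if that document is $A_t$ with $t\le k$, and $S_A=0$ otherwise. For each user, (1) gives $\mathbb E[S_A-S_B]=g(\emptyset)\sum_t\Delta_t(x)/|\Omega_k|$. ∎

Table 1 summarizes the situation. Its entry for PPM refers to the fidelity of Section 3.2, and does not contradict the statement made in [1].

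**Table 1.** Comparison methods under the requirements of Section 3, with $s=0$.

| Method | Considerate | Fidelity | Source |
|---|---|---|---|
| TDM, SOSM | yes | no | [1, 5] |
| PM | no | not assessed | [1] |
| PPM, OM with summed credits, A/B/n testing | yes | no | Corollary 1 |
| Anchored Proxy Comparison | yes | yes | Theorem 2 |

## 5 A Comparison Method with Fidelity for All Top-Down Users

By Theorem 1 we must give up a single score per ranker. *Anchored Proxy Comparison* (APC) treats each pair $A,B$ separately.

The idea is to show either $A_t$ or $B_t$ after a fixed prefix of $A$. Both then receive the same attention, and $\beta$ cancels. The difficulty is that $B_t$ may already be in the prefix. In that case we show a proxy, and compensate through the weights of the earlier ranks.

Divide the ranks into $b=\lceil k/(s+1)\rceil$ consecutive blocks of length $s+1$, the last possibly shorter. Let $r(t)$ be the number of ranks that precede the block of $t$. To define the *proxy* $B'_t$ and the *chain* $C_t$, start with $d=B_t$ and $C_t=\emptyset$. While $d=A_u$ for some $u\le r(t)$, add $u$ to $C_t$ and replace $d$ by $B_u$. The final document is $B'_t$.

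**Lemma 1.** *This procedure terminates. The chains of different ranks in one block are disjoint, and*
$$x(A_t)-x(B'_t)=\sum_{u\in\{t\}\cup C_t}\big(x(A_u)-x(B_u)\big).\tag{4}$$

*Proof.* The procedure visits ranks $t=u_0,u_1,\dots$ with $A_{u_{i+1}}=B_{u_i}$. Each entry determines its predecessor, and only $u_0$ exceeds $r(t)$. Suppose two entries coincide, within one sequence or in two sequences from the same block. Step back from both until one reaches its start. That entry exceeds $r(t)$, so the other is a start as well. Hence they were the same entry of the same sequence. This gives termination and disjointness. The sum in (4) telescopes. ∎

Set $w_{k+1}=0$ and, for $u=k,\dots,1$,
$$w_u=1+w_{u+1}+\sum_{t:\;u+1\in C_t}w_t,\qquad W=\sum_{u\le k}w_u.\tag{5}$$
The recursion is well defined, because $u+1\in C_t$ implies $t>u+1$.

**Algorithm 1.** One impression of APC.

1. Compute the proxies and weights for the current query.
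2. Draw $t$ with probability $w_t/W$, and an independent fair sign $\xi$.
3. Display $A_1,\dots,A_{r(t)}$. Next display $A_t$ if $\xi=+1$, and $B'_t$ if $\xi=-1$.
4. Fill the list with the remaining documents in the order of $A$.
5. Return $P_{AB}=2W\xi\,c_{r(t)+1}$.

Every displayed list is the ranking of $A$ with at most one document moved up.

**Theorem 2.** *APC is $s$-considerate and has fidelity. For every top-down user there are discounts $\lambda_1,\dots,\lambda_k$ and $\lambda_{k+1}=0$ such that*
$$\mathbb E[P_{AB}\mid\text{user}]=\sum_{u\le k}\lambda_u\big(x(A_u)-x(B_u)\big),\qquad \lambda_u-\lambda_{u+1}\ge g_{\min}.\tag{6}$$
*Moreover, $W\le(s+2)^{b+1}$.*

*Proof.* We take the claims in turn.

*Considerateness.* Both $A_t$ and $B'_t$ lie in $\Omega_t$ and outside the prefix, and $t\le r(t)+1+s$. Any other position $i$ holds one of $A_1,\dots,A_i$.

*The discounts.* Let $g_t=g(A_1,\dots,A_{r(t)})$, which is non-increasing in $t$. By (1), the expected outcome for the user is $\sum_t w_tg_t\,(x(A_t)-x(B'_t))$. By (4), this has the form (6) with
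$$\lambda_u=g_uw_u+\sum_{t:\,u\in C_t}g_tw_t .$$
Clearly $\lambda_u\ge g_uw_u$. Every attention value in $\lambda_{u+1}$ is at most $g_u$, so (5) gives $\lambda_{u+1}\le g_u(w_u-1)$. Hence $\lambda_u-\lambda_{u+1}\ge g_u\ge g_{\min}$.

*Requirements 1 and 2.* Summation by parts turns (6) into $\sum_u(\lambda_u-\lambda_{u+1})\Delta_u(x)$. If $A$ dominates $B$, then $\mathbb E[P_{AB}]$ is therefore at least the margin. If $B$ dominates $A$, the same holds for $\mathbb E[P_{BA}]$.

*The weights.* Let $v_j$ be the first, and largest, weight of block $j$. Put $Q_j=1+\sum_{i>j}v_i$ for $0\le j\le b$. By Lemma 1, a rank lies in at most one chain from each later block, and in no other chain. So (5) shows that the last weight of block $j$ is at most $Q_j$, and that consecutive weights within the block differ by at most $Q_j$. Thus $v_j\le(s+1)Q_j$ and $Q_{j-1}\le(s+2)Q_j$. Since $Q_b=1$, we get $W\le(s+1)Q_0\le(s+2)^{b+1}$. ∎

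With more than two rankers, draw a pair uniformly at each impression and return zero for all other pairs. This preserves considerateness and gives fidelity for every pair.

The weights of APC can be exponentially large. Next we show that a cost of this size is unavoidable.

## 6 A Hard Comparison

We construct two rankers and two populations, with opposite winners and almost the same clicks. An $s$-considerate list can hold back only about half of the documents on which the two rankers currently disagree. A difference in relevance that sits on a document already displayed cannot be measured further down the list. We let abandonment keep the difference between the populations on such documents, and multiply it by $s+2$ every $O(s+2)$ ranks.

Throughout this section,
$$a=s+2,\qquad G=\left\lfloor \frac{k}{108a}-\frac12\right\rfloor\ge1 .$$

### 6.1 The rankers

The top $18a$ ranks of $A$ and $B$ hold $36a$ distinct documents. Each starts a *track*, owned by the ranker that listed it. Each later rank $t\le k$ *renews* one track. This means that the owner lists a new document at rank $t$, which becomes the current document of the track, while the other ranker lists the track's previous document at rank $t$. We take $D=\Omega_k$ and complete both rankings arbitrarily below rank $k$.

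A document $d$ *opens* at the rank $\operatorname{op}(d)$ where it first appears. It *closes* at the rank $\operatorname{cl}(d)$ where it is replaced, with $\operatorname{cl}(d)=k+1$ if this never happens. It is *live at $u$* if $\operatorname{op}(d)\le u<\operatorname{cl}(d)$. For $18a\le u\le k$, exactly $36a$ documents are live at $u$, and $|\Omega_u|=u+18a$.

A *round* renews every track once. The renewals begin with one round in any order. The first document opened in this round is the *seed*.

Then come $G$ *gadgets*. For each gadget, cut the preceding round into $12a$ consecutive triples. Let $\mathsf E$, $\mathsf M$ and $\mathsf L$ be the sets of tracks that come first, second and third in their triples. The gadget has nine phases. Each phase renews the $12a$ tracks of one set, in the order of the triples:

| Phase | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
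| Tracks renewed | E | E | M | E | M | L | E | M | L |

Phases 7–9 form the round that precedes the next gadget. So far we have used $54a+108aG\le k$ ranks. The final round is then repeated until rank $k$ is reached.

We use one property of this schedule:

**(S)** Suppose $d$ opens in phases 2–6 of a gadget, or in phase 7 of the last gadget or later, and closes at $t\le k$. Then at least $24a-1$ documents live at $t-1$ opened after $d$. If $d$ opens in phases 4–6, all $36a-1$ other live documents did.

Indeed, for phases 2 and 3, every other track of $\mathsf E\cup\mathsf M$ is renewed while $d$ is live. In the remaining cases, every other track is.

### 6.2 Hiding a growing difference

Fix an $s$-considerate list. Call $m_1,\dots,m_{t-1-s}$ *shown at time $t$*. These documents lie in $\Omega_{t-1}$, and we call the other members of $\Omega_{t-1}$ *held*. For $t>18a$,
$$\text{exactly } 18a+s=19a-2 \text{ documents are held at time } t.\tag{7}$$

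A *state* is a function $z:D\to\mathbb R$. Its *profile* is
$$F(u)=\sum_{d\text{ live at }u}z(d).$$

**Lemma 2.** *There are states $z^1,\dots,z^k$, where $z^t$ depends only on $(m_1,\dots,m_{t-1-s})$, whose profiles $F^t$ satisfy the following.*

1. *On the seed, $z^t$ is $0$ or $1$. Any other document with $z^t(d)\neq0$ is shown at time $t$ and opens after rank $18a$.*
2. *$0\le F^t(u)\le3a^G$ for all $u$.*
3. *$F^t(u)\le F^{t-1}(u)$ for all $u<t$.*
4. *$F^k(k)=a^G$.*

*Proof.* Write $\mathbf 1_d$ for the indicator of $d$. We start from the indicator of the seed and change the state by two kinds of move. At time $t$ they are as follows.

- **Reset to $d$ with value $V$.** This requires that $d$ is shown and that the profile is at least $V$ on $[\operatorname{op}(d),t-1]$. The state becomes $V\mathbf 1_d$, and $d$ is called the *carrier*.
- **Pair $d$ with $d'$ at value $V$.** This requires that both are shown, that $\operatorname{op}(d)<\operatorname{op}(d')<t\le\operatorname{cl}(d)<\operatorname{cl}(d')$, and that the profile is at least $V$ on $[\operatorname{op}(d),\operatorname{op}(d'))$. We add $V(\mathbf 1_{d'}-\mathbf 1_d)$ to the state. The profile falls by $V$ on that past interval, rises by $V$ on $[\operatorname{cl}(d),\operatorname{cl}(d'))$, and is otherwise unchanged.

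Both moves keep the profile nonnegative and respect property 3. We maintain the following invariant.

**(I)** On entering gadget $j$, the state is $V\mathbf 1_{d^*}$ with $V=a^{j-1}$. The carrier $d^*$ opened in the preceding round, and at least $17a$ documents that opened later in that round are shown.

For $j=1$ the carrier is the seed. By (7), at least $36a-1-(19a-2)$ later documents of its round are shown, so (I) holds.

Assume (I), and let $t_p$ be the first rank of phase $p$. The documents of a triple are the three that opened in the preceding round. Its $\mathsf E$-, $\mathsf M$- and $\mathsf L$-documents close in phases 1, 3 and 6, respectively. Call a triple *eligible* if all three opened after $d^*$. The profile equals $V$ at their opening ranks. Together, the eligible triples contain at least $17a-2$ documents shown at time $t_1$.

*Step 1.* At time $t_1$, call an eligible triple *early* if its $\mathsf E$-document and at least one of its other documents are shown. Take $a$ early triples, or all of them if there are fewer. In each, pair the $\mathsf E$-document with one other shown document, at value $V$.

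*Step 2.* At time $t_3$, call an eligible triple *late* if its $\mathsf M$- and $\mathsf L$-documents are both shown. There are two cases.

*Case A: at least $a$ triples are late.* Take $a$ of them. In each, pair the $\mathsf M$-document with the $\mathsf L$-document at value $V$, unless Step 1 already used that $\mathsf L$-document. The move is permitted, because an earlier pairing of $\mathsf E$ with $\mathsf M$ lowered the profile only at the opening rank of the $\mathsf E$-document.

Each chosen triple now contributes $V$ throughout phases 4 and 5, so the profile there is at least $aV$. These phases open $24a$ documents. By (7), one of them is shown at time $t_6$. At that time, reset to it with value $aV$.

*Case B: at most $a-1$ triples are late.* Let $N\le12a$ be the number of eligible triples, and $N'\le N$ the number of early ones. At time $t_1$, the number of shown documents in an eligible triple is at most one, plus one if it is early, plus one if it is late. Therefore
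$$N+N'\ge17a-2-(a-1)=16a-1.$$
It follows that $N'\ge a$ and $N\ge8a$. Step 1 thus made $a$ pairs, and the profile is at least $aV$ throughout phase 2.

At time $t_3$, at least $N-(a-1)\ge7a+1$ of the $\mathsf M$- and $\mathsf L$-documents are held. By (7), at most $12a-3$ of the $12a$ documents opened in phase 2 are held. Reset to a shown one with value $aV$.

*Step 3.* For the rest of the gadget, whenever the carrier closes at the current time $t$, we replace it. The candidates are the shown documents that are live at $t-1$ and opened after the carrier. By (S) and (7) there is one, since $24a-1>19a-2$. Reset to the candidate that opened first, with value $aV$.

The carrier at the end of the gadget is live, so it opened in phases 7–9 and was chosen in Step 3. Its predecessor closed in those phases, and hence opened in phases 4–6. By (S) and (7), that last choice had at least $36a-1-(19a-2)=17a+1$ candidates. We took the one that opened first, so (I) holds for the next gadget.

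After the last gadget we continue Step 3 up to time $k$. This gives property 4. Within a gadget, the state consists of one carrier and at most $2a$ pairs, so the profile is at most $(2a+1)V\le3a^G$. This completes property 2. All moves use shown documents that opened after the seed, which gives property 1. Finally, we resolve every free choice by a fixed order, so $z^t$ depends only on the prefix shown at time $t$. ∎

### 6.3 The users

**Abandonment.** Let $h$ be an $s$-considerate prefix of length $i-1$, and put $t=\min(k,i+s)$. Then $h$ determines $z^t$. For $u=1,\dots,k$ define
$$\gamma_u(h)=\begin{cases}F^t(u)/(3a^G),&u\le t,\\ 1,&u>t.\end{cases}$$
For any other $h$, use its longest $s$-considerate prefix. By Lemma 2, each $\gamma_u$ takes values in $[0,1]$ and does not increase when a document is appended. Also $\gamma_k\ge1/3$ everywhere.

**Relevance.** Draw an edge from $A_t$ to $B_t$ for each $t\le k$. The first $18a$ edges are disjoint, and every renewal attaches a new document to one end of a path. The graph thus consists of $18a$ directed paths. Each contains exactly one of $B_1,\dots,B_{18a}$, which we call its *root*.

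For each $u$, choose a binary $x_u^+$ that drops by one along edge $u$, rises by one along edge $u+1$ if $u<k$, and is constant along all other edges. This is possible because each path has at most one drop and one rise. Let $x_u^0$ be constant on each path and equal to $x_u^+$ at its root. Then
$$\Delta_t(x_u^+)=\mathbf 1[t=u],\qquad \Delta_t(x_u^0)=0.\tag{8}$$

**Lemma 3.** *For every $s$-considerate list and every rank $i$, the sum*
$$\sum_{u\le k}\gamma_u(\mathbf m_{<i})\,\big(x_u^+(m_i)-x_u^0(m_i)\big)$$
*is zero unless $m_i$ is the seed. In that case its absolute value is at most $1/(3a^G)$.*

*Proof.* Let $t=\min(k,i+s)$ and
$$f=3a^G\sum_u\gamma_u(\mathbf m_{<i})\,(x_u^+-x_u^0).$$
Let $y=z^t$ on the tracks of $A$, and $y=-z^t$ on the tracks of $B$. A document contributes to $\Delta_u$ exactly when it is live at $u$, positively if $A$ owns its track and negatively otherwise. So $\Delta_u(y)=F^t(u)$. By (8), also $\Delta_u(f)=F^t(u)$ for $u\le t$.

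Hence $f-y$ is constant along edges $1,\dots,t$. These edges connect every document of $\Omega_t$ to a root, where both $f$ and $y$ vanish. Thus $f=y$ on $\Omega_t$. The document $m_i$ lies in $\Omega_t$ and is not shown at time $t$. The claim follows from property 1 of Lemma 2. ∎

**Populations.** Fix $0<\theta\le1/2$. In both populations, a fraction $1-\theta$ are cascade users with $x\equiv1$ and $\gamma\equiv1$. Every other user draws $u$ uniformly from $\{1,\dots,k\}$ and is a cascade user with abandonment $\gamma_u$. A fair coin decides this user's relevance function:

- in $\mathcal P_A$, it is $x_u^+$ or $1-x_u^0$;
- in $\mathcal P_B$, it is $x_u^0$ or $1-x_u^+$.

By (8), $A$ dominates $B$ in $\mathcal P_A$, and $B$ dominates $A$ in $\mathcal P_B$. In each population, the users with $u=k$ and a strict preference have mass $\theta/(2k)$. By (2) they have $g_{\min}\ge1/(3ek)$. Both margins are therefore at least
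$$\frac{\theta}{6ek^2}\ge\frac{\theta}{17k^2}.\tag{9}$$

## 7 Results and Analysis

We can now answer RQ3.

**Theorem 3.** *For all $0\le s\le k-1$, $\mu>0$ and $0<\delta\le1/8$,*
$$T^*(k,s,\mu,\delta)\le\left\lceil 8\,(s+2)^{2\lceil k/(s+1)\rceil+2}\;\frac{\ln(1/\delta)}{\mu^2}\right\rceil .$$
*If also $k\ge162(s+2)$ and $\mu\le1/(34k^2)$, then*
$$T^*(k,s,\mu,\delta)\ge\frac{(s+2)^{\,k/(54(s+2))-3}}{100\,k}\;\frac{\ln(1/(4\delta))}{\mu^2}.$$
*The lower bound holds for a single query, binary relevance and cascade users. Consequently, there is an absolute constant $C$ such that, for $k\ge C(s+2)$ and these $\mu$ and $\delta$,*
$$T^*(k,s,\mu,\delta)=(s+2)^{\Theta(k/(s+2))}\;\frac{\ln(1/\delta)}{\mu^2}.$$

*Proof.* *Upper bound.* Run APC for $T$ impressions and decide by the sign of the summed outcomes. Let $\bar W=(s+2)^{b+1}$. By Theorem 2, the outcomes are independent, lie in $[-2\bar W,2\bar W]$, and have mean at least $\mu$ in the direction of the winner. Hoeffding's inequality bounds the error probability by $\exp(-T\mu^2/(8\bar W^2))$.

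*Lower bound.* Use the populations of Section 6 with $\theta=17k^2\mu\le1/2$. By (9), both margins are at least $\mu$.

Fix an $s$-considerate list. For a given $u$, the mean relevance functions of the two populations differ by $x_u^+-x_u^0$. By (2) and Lemma 3, the click distributions are identical if the seed is not displayed. If the seed is at rank $i$, they differ only in two outcomes: a click at rank $i$, and no click. Each of these probabilities differs by at most
$$\eta=\frac{\pi_i\theta}{3ka^G}.$$
Under $\mathcal P_B$, the two outcomes have probabilities at least $\pi_i/2$ and $(1-1/k)^k\ge1/4$. Kullback–Leibler divergence is at most $\chi^2$ divergence, so one impression contributes at most
$$\eta^2\Big(\frac2{\pi_i}+4\Big)\le\frac{\theta^2}{9k^2a^{2G}}\cdot\frac3k\le\frac{100\,k\mu^2}{a^{2G}}.$$

This holds for every permitted list. By the chain rule, the transcripts of any adaptive method after $T$ impressions have divergence at most $100Tk\mu^2/a^{2G}$. The Bretagnolle–Huber inequality [18, Theorem 14.2] states that
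$$P(\mathcal E)+Q(\mathcal E^c)\ge\tfrac12\exp\big(-\mathrm{KL}(P\|Q)\big)$$
for every event $\mathcal E$. If the method errs with probability at most $\delta$ on both populations, the divergence is thus at least $\ln(1/(4\delta))$. The bound follows because $2G\ge k/(54a)-3$.

*The rate.* We have $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$ and $\log_a(300k)\le10+\log_2(k/a)$. The latter is negligible against $k/a$ once $k/a$ is large. ∎

**Corollary 2.** *Let the slack be a function $s(k)$, and fix $\delta=1/8$. Then $T^*$ is bounded by a polynomial in $k$ and $1/\mu$ if and only if $s(k)=\Omega(k)$. For $s=0$ and $\mu=1/(34k^2)$, we have $T^*=2^{\Theta(k)}$.*

*Proof.* If $s=\Omega(k)$, the exponent in the upper bound is bounded. Otherwise $k/a\to\infty$ along a subsequence. Along it, $(k/a)\log a/\log k\to\infty$, as is seen by treating $a\ge\sqrt k$ and $a<\sqrt k$ separately. The lower bound with $\mu=1/(34k^2)$ is then superpolynomial. The last claim is the case $s=0$ of Theorem 3. ∎

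**The cost is due to considerateness.** In the hard comparison, no user prefers the losing ranker at any cutoff, and the margin is only polynomially small. With $s=k-1$, APC has $W=k(k+1)/2$ and decides the same comparison in $O(k^4\ln(1/\delta)/\mu^2)$ impressions.

**Short lists and easy rankings.** The constants in the lower bound are far from optimized, and it says nothing about pages of ten results. Theorems 1 and 2 do apply there. For $k=10$, recursion (5) gives $W\le1023$ for $s=0$, $W\le105$ for $s=4$, and $W=55$ for $s=9$. If the two top-$k$ lists are disjoint, all chains are empty and $W=k(k+1)/2$ for every slack.

**Scope.** Theorem 3 is a worst-case result over top-down users. Its hard users abandon according to which documents have appeared by which rank, and we do not claim the same rate for parametric click models. The users of Theorem 1 are much simpler, since they leave on reading certain documents. Both negative results assume that only clicks are observed.

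## 8 Conclusion

We have determined what considerateness permits when users are assumed only to read from the top with fading attention. A set of rankers cannot always be ordered faithfully (RQ1). Each pair can be compared correctly by moving at most one document per impression (RQ2). With a slack of $s$ ranks, the worst-case number of impressions scales as $(s+2)^{\Theta(k/(s+2))}$ (RQ3). A strictly considerate method can therefore guarantee polynomial sensitivity only by assuming more about the users or rankers, or by observing more than clicks.

Three questions remain open. The first is the constant in the exponent. The second is whether the exponential cost persists when abandonment depends only on the relevance of the documents read. The third is whether observing where a user leaves, for instance through scroll depth, removes either obstruction.
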